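# A Concentration–Curvature Threshold for Exact Equilibria in Low-Risk Chance-Constrained Dynamic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the approximate-equilibrium guarantee of Yadollahi, Kebriaei, and Soudjani for dynamic games with coupled chance constraints can be improved. We consider jointly convex constraint functions and a disturbance with Gaussian concentration of rate $\rho$ and a smooth density $e^{-V}$, where $-\kappa I\preceq\nabla^2V\preceq LI$. At violation tolerance $\gamma$, their under-approximation has an error of order $\sqrt{\log(1/\gamma)}$ times the Lagrange multiplier. If $\rho>\kappa$, we prove that the chance constraints are exactly convex at all tolerances below a dimension-free level, so every feasible game with such tolerances has an exact equilibrium. Neither log-concavity nor independence is needed. If $\rho<\kappa$ and $L$ is large enough, we construct strongly monotone two-player games in which no strategy profile improves on the order $\sqrt{\log(1/\gamma)}$. For independent two-component Gaussian mixtures, the tolerance that guarantees an equilibrium stays bounded away from zero when the modes are close, and decays exponentially with the horizon when they are far apart.

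## I. Introduction

Shared chance constraints describe safety requirements that several agents must meet together. Their feasible sets can be non-convex even when every realization of the constraint is convex, and then the usual existence theory for stochastic generalized Nash equilibria (SGNE) does not apply. Building on [2], the authors of [1] use concentration of measure to replace each chance constraint by a tightened expectation constraint. A variational equilibrium of the resulting convex game is an $\varepsilon$-SGNE of the original stochastic generalized dynamic game (SGDG). The tightening grows as the tolerated risk decreases. This raises the question of whether the error $\varepsilon$ comes from the method or from the game.

For log-concave disturbances, Prékopa's theorem [3] gives convex feasible sets, so no error is necessary. The same holds for Borell's convex measures [4]. Beyond these classes, one may look for *eventual convexity*, meaning convexity at sufficiently small risk. It is known for separable constraints under independence, copula, or generalized hyperbolic models [5], [7], [8], and for elliptical distributions [6], [7]. These results use a specific structure of the constraint or the distribution, and their thresholds can deteriorate with the dimension. In a dynamic game, that dimension grows with the horizon.

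The condition identified here has a precedent in functional inequalities. Wang [9] showed that Gaussian decay which outweighs negative curvature implies a logarithmic Sobolev inequality. Chen and Wang [10] proved that this condition is sharp, and Milman [11] obtained a dimension-free version, which we use. We combine it with the second-derivative approach to Prékopa's theorem [13], [14] and with conditioning on a Gaussian observation, as used for example in [15]. The new step is a positivity estimate that survives convex restrictions of large probability.

The contributions are as follows.

- For a smooth density with $-\kappa I\preceq\nabla^2V\preceq LI$ and concentration rate $\rho>\kappa$, Prékopa's inequality holds for all convex events above a dimension-free probability level. Feasible games with jointly convex constraints therefore have exact SGNE at small tolerances (Theorem 1).
- For every $\rho<\kappa$, with $L$ large enough in terms of $\rho$ and $\kappa$, the error of the under-approximation in [1] is optimal up to a constant factor at every small tolerance. This is a nonexistence result, so it also applies to methods that know the distribution (Theorem 2).
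- For independent disturbances with law $\frac12\mathcal N(-a,1)+\frac12\mathcal N(a,1)$, the critical tolerance is bounded below uniformly in the horizon $T$ if $a<\sqrt5/2$, and is $e^{-\Theta(T)}$ for each fixed $a\ge12$ (Theorem 3).

**Notations:** The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|_F$. The order $\preceq$ is the semidefinite order, and $x_+=\max\{x,0\}$. The standard normal density and distribution function are $\varphi$ and $\Phi$. We write $\operatorname{Ent}(g)=\mathbb E[g\log g]-\mathbb Eg\log\mathbb Eg$, and $C_c^\infty$ for the smooth compactly supported functions.

## II. Game Model and Problem Statement

Each player $i\in\{1,\dots,N\}$ chooses an open-loop strategy $u^i$ in a nonempty compact convex set $\mathcal D^i$. Let $\mathcal D=\prod_i\mathcal D^i$. From a known initial state, the system evolves as
$$s_{t+1}=A_ts_t+\sum_{i=1}^NB_t^iu_t^i+E_tw_t,\qquad t=0,\dots,T-1.$$
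Here $E_tw_t$ is the disturbance of [1], and the matrices $E_t$ allow some coordinates to be noise-free. The vector $w=\operatorname{col}(w_t)\in\mathbb R^d$ has law $\mu$. The trajectory $s$ is affine in $(u,w)$.

In the game $\mathcal G_1$, player $i$ minimizes an expected cost $\mathbb J^i(u)$ subject to
$$p_j(u):=\mathbb P\{\bar\xi^j(u,w)\le0\}\ge1-\gamma^j,\qquad j=1,\dots,m,\tag{1}$$
where $\bar\xi^j(u,w)=\hat\xi^j(s)+\tilde\xi^j(u)$ and $\gamma^j\in(0,1)$. Let $\mathcal U\subseteq\mathcal D$ be the set defined by (1). The game is *feasible* if $\mathcal U\neq\emptyset$.

**Definition 1.** A profile $u_\star\in\mathcal U$ is an $\varepsilon$-SGNE if $\mathbb J^i(u_\star)\le\mathbb J^i(u^i,u_\star^{-i})+\varepsilon$ for every $i$ and every $(u^i,u_\star^{-i})\in\mathcal U$. An SGNE is a $0$-SGNE.

**Assumption 1.** The functions $\hat\xi^j$ and $\tilde\xi^j$ are finite and convex on their Euclidean spaces. Each $\mathbb J^i$ is convex and differentiable in $u^i$, and $\mathbb F=\operatorname{col}(\nabla_{u^i}\mathbb J^i)$ is continuous.

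Thus $\bar\xi^j$ is continuous and jointly convex. In [1], convexity of $\tilde\xi^j$ is stated player by player. We require it in the whole profile, which also ensures that the under-approximated feasible set is convex.

**Assumption 2 (Concentration).** There are $\rho>0$ and $C\ge2$ such that, for every 1-Lipschitz $\phi$ and every $\theta\ge0$,
$$\mathbb P\{|\phi(w)-\mathbb E\phi(w)|>\theta\}\le h(\theta):=\min\{1,Ce^{-\rho\theta^2/2}\}.$$

**Assumption 3 (Curvature).** The law $\mu$ has density $e^{-V}$, where $V\in C^\infty(\mathbb R^d)$ and $-\kappa I\preceq\nabla^2V\preceq LI$ for some $0<\kappa\le L$.

Put $h^{-1}(\gamma)=\sqrt{2\log(C/\gamma)/\rho}$. The under-approximated game $\mathcal G_2$ of [1], without the optional extra margin, replaces (1) by
$$g^j(u):=\mathbb E\bar\xi^j(u,w)+h^{-1}(\gamma^j)\le0.$$
The argument of [1, Theorem 1] gives the following explicit guarantee.

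**Proposition 1.** Let Assumptions 1–2 hold, let each $\bar\xi^j$ be 1-Lipschitz in $w$, and let $\gamma^j<1/2$. If $u_\star$ is a variational SGNE of $\mathcal G_2$ with multiplier $\lambda$, then it is an $\varepsilon$-SGNE of $\mathcal G_1$ with
$$\varepsilon=2\sum_j\lambda^jh^{-1}(\gamma^j).\tag{2}$$

*Proof.* Assumption 2 gives $u_\star\in\mathcal U$. If $\mathbb E\bar\xi^j(u,w)>h^{-1}(\gamma^j)$, it also gives $p_j(u)\le\gamma^j<1-\gamma^j$. Hence $g^j\le2h^{-1}(\gamma^j)$ on $\mathcal U$. The strategy $u_\star^i$ minimizes $\mathbb J^i+\lambda^\top g$ over $\mathcal D^i$ with $u_\star^{-i}$ fixed, and $\lambda^\top g(u_\star)=0$. Comparing with any feasible deviation proves (2). ∎

We ask whether some other profile can do substantially better than (2) when the tolerances are small.

## III. Exact Convexity of the SGDG for $\rho>\kappa$

### A. Convex restrictions of large probability

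For a smooth convex $\psi:\mathbb R^d\to[0,\infty)$, define
$$Z_\psi=\int e^{-\psi}d\mu,\qquad d\nu_\psi=Z_\psi^{-1}e^{-\psi}d\mu.$$
We will let $e^{-\psi}$ approach the indicator of a convex set. The constants must therefore be independent of the derivatives of $\psi$.

**Lemma 1.** Let Assumptions 2–3 hold with $\rho>\kappa$. There is $\alpha=\alpha(\kappa,\rho,C)>0$ such that, whenever $Z_\psi\ge1/2$, the measure $\nu=\nu_\psi$ satisfies
$$\operatorname{Ent}_\nu(g^2)\le\frac2\alpha\mathbb E_\nu|\nabla g|^2,\qquad \operatorname{Var}_\nu g\le\frac1\alpha\mathbb E_\nu|\nabla g|^2\tag{3}$$
for all bounded Lipschitz $g$.

*Proof.* We use the following case of [11, Theorem 1.2]. Suppose that $\nu$ has a smooth density $e^{-W}$ with $\nabla^2W\succeq-\kappa I$. Suppose also that, for some $\rho'>\kappa$ and $C'$,
$$\nu\{\operatorname{dist}(\cdot,A)\ge r\}\le C'e^{-\rho'r^2/2}\quad\text{whenever }\nu(A)\ge\tfrac12,\ r\ge0.\tag{4}$$
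Then every set of measure $v$ or $1-v$, with $v\le1/2$, has boundary measure at least $c\,v\sqrt{\log(1/v)}$, where $c=c(\kappa,\rho',C')>0$. This isoperimetric inequality implies the first inequality in (3) with $\alpha$ depending only on $c$ [12]. The second follows by linearization.

In our case $W=V+\psi+\log Z_\psi$ has the required Hessian bound. If $\nu(A)\ge1/2$, then $\mu(A)\ge1/4$. Assumption 2 then gives $\mathbb E_\mu\operatorname{dist}(\cdot,A)\le r_0:=h^{-1}(1/4)$. Since $\nu\le2\mu$, the left side of (4) is at most $2Ce^{-\rho(r-r_0)_+^2/2}$. Thus (4) holds with $\rho'=(\rho+\kappa)/2$ and $C'=C'(\kappa,\rho,C)$. ∎

We also use Bochner's identity. For a smooth density $e^{-W}$ and a smooth compactly supported vector field $v$, two integrations by parts give
$$\mathbb E\big(\operatorname{div}v-\langle\nabla W,v\rangle\big)^2=\mathbb E\big[\operatorname{tr}((\nabla v)^2)+\langle\nabla^2W\,v,v\rangle\big].\tag{5}$$
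The next lemma takes $v=\nabla f$ and the measure $\nu_\psi$. It states that the right side stays nonnegative after the entire contribution of $\nabla^2\psi$ is removed.

**Lemma 2.** Let Assumptions 2–3 hold with $\rho>\kappa$. For a sufficiently large absolute constant $c_0$, put
$$\gamma_1=\exp\big(-c_0\max\{1,L/\alpha\}^5\big).$$
If $Z_\psi\ge1-\gamma_1$, then every $f\in C_c^\infty$ satisfies
$$Q(f):=\mathbb E_{\nu_\psi}\big[\|\nabla^2f\|_F^2+\langle\nabla^2V\,\nabla f,\nabla f\rangle\big]\ge0.$$

*Proof.* See the Appendix. ∎

### B. Existence of an exact SGNE in $\mathcal G_1$

**Theorem 1.** Let Assumptions 1–3 hold with $\rho>\kappa$. Put $\gamma_0=\gamma_1/3$, which depends only on $(\kappa,L,\rho,C)$.

(i) If $p_j(u_0),p_j(u_1)\ge1-\gamma_0$, then
$$p_j((1-t)u_0+tu_1)\ge p_j(u_0)^{1-t}p_j(u_1)^t,\qquad t\in[0,1].$$

(ii) If $\max_j\gamma^j\le\gamma_0$, then $\mathcal U$ is compact and convex. If it is nonempty, $\mathcal G_1$ has an SGNE.

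*Proof.* Drop the index $j$ and write $u_t=(1-t)u_0+tu_1$. The set
$$\mathcal K=\{(t,w)\in[0,1]\times\mathbb R^d:\bar\xi(u_t,w)\le0\}$$
is closed and convex. A disturbance that is safe at both endpoints is safe along the segment, so $p(u_t)\ge1-2\gamma_0$.

Let $\psi_k$ be the convolution of $k\operatorname{dist}(\cdot,\mathcal K)$ with a smooth probability kernel supported in the ball of radius $k^{-2}$. This function is smooth, convex, and nonnegative, with bounded first and second derivatives. It differs from $k\operatorname{dist}(\cdot,\mathcal K)$ by at most $1/k$. Consequently,
$$Z_k(t):=\int e^{-\psi_k(t,w)}d\mu(w)\longrightarrow p(u_t),$$
and $Z_k(t)\ge e^{-1/k}(1-2\gamma_0)\ge1-\gamma_1$ on $[0,1]$ for large $k$.

Fix such a $k$ and a value of $t$. Write $\psi=\psi_k(t,\cdot)$ and $\nu=\nu_\psi$, and let dots denote derivatives in $t$. Then
$$(-\log Z_k)''=\mathbb E_\nu\ddot\psi-\operatorname{Var}_\nu\dot\psi.$$
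Let $\mathcal Lf=\Delta f-\langle\nabla(V+\psi),\nabla f\rangle$ and $g=\dot\psi-\mathbb E_\nu\dot\psi$. For $f\in C_c^\infty$, integration by parts and (5) give
$$(-\log Z_k)''+\mathbb E_\nu(g+\mathcal Lf)^2
=\mathbb E_\nu\big[\ddot\psi-2\langle\nabla\dot\psi,\nabla f\rangle+\langle\nabla^2\psi\,\nabla f,\nabla f\rangle\big]+Q(f).$$
The bracket is the Hessian form of $\psi_k$ at the vector $(1,-\nabla f)$, so it is nonnegative. Lemma 2 gives $Q(f)\ge0$.

The space $\mathcal L(C_c^\infty)$ is dense among the mean-zero functions in $L^2(\nu)$. Indeed, a function $b\in L^2(\nu)$ orthogonal to this space is smooth by elliptic regularity and solves $\mathcal Lb=0$. It therefore satisfies $\mathbb E_\nu[\chi^2|\nabla b|^2]\le4\mathbb E_\nu[b^2|\nabla\chi|^2]$ for every cutoff $\chi$, which forces $b$ to be constant.

We may thus let $\mathbb E_\nu(g+\mathcal Lf)^2\to0$ and conclude that $Z_k$ is log-concave on $[0,1]$. Letting $k\to\infty$ proves (i).

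Part (i) makes $\mathcal U$ convex. It is closed because each $p_j$ is upper semicontinuous by Fatou's lemma. A variational inequality with a continuous map on a nonempty compact convex set has a solution [16, Corollary 2.2.5]. Hence some $u_\star\in\mathcal U$ satisfies $\langle\mathbb F(u_\star),u-u_\star\rangle\ge0$ on $\mathcal U$. Applying this to unilateral deviations and using convexity of the costs proves (ii). ∎

**Remark 1.** The level $\gamma_0$ does not depend on $d,T,N,m$, the dynamics, or the constraint functions. It is very small, and we have not tried to make it numerically useful.

## IV. Lower Bound on the Equilibrium Error for $\rho<\kappa$

### A. From a non-convex quantile to a game without $\varepsilon$-SGNE

Suppose that the trajectory $s(x,w)$ is controlled by one scalar $x\in[-1,1]$, chosen at time zero. Let $\hat\xi\ge1$ be convex, differentiable, and Lipschitz, with $\hat\xi(s(x,\cdot))$ 1-Lipschitz. Define
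$$q(x)=\min\{r:\mathbb P\{\hat\xi(s(x,w))\le r\}\ge1-\gamma\}.$$

**Lemma 3.** Let Assumption 2 hold. Suppose that $q$ is even and that, for some $\Delta>0$ and $\zeta\in(0,1]$,
$$q(x)\ge q(1)+\Delta\qquad\text{for }|x|\le\zeta.\tag{6}$$
Then there is a feasible two-player game satisfying Assumption 1, with these dynamics and one chance constraint of tolerance $\gamma$, such that:

(i) the costs are quadratic and $\mathbb F$ is strongly monotone;

(ii) $\mathcal G_2$ satisfies Slater's condition, and its variational equilibrium has multiplier at most $2$;

(iii) $\mathcal G_1$ has no $\varepsilon$-SGNE for $\varepsilon\le\zeta^2\Delta/4$.

*Proof.* Choose $\bar r>\max_{|x|\le1}\mathbb E\hat\xi(s(x,w))+h^{-1}(\gamma)$. Player 1 selects $(x,r_1)\in[-1,1]\times[0,\bar r]$, and player 2 selects $(y,r_2)\in[-1,1]\times[0,1]$. Set
$$\mathbb J^1=r_1+\frac{r_1^2}{2\bar r}+\Delta\Big(\frac{x^2}2+xy\Big),\qquad
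\mathbb J^2=r_2+\frac{r_2^2}{2\bar r}+\Delta\Big(\frac{y^2}2-xy\Big).$$
The shared constraint function is $\bar\xi=\hat\xi(s)-r_1-r_2$. A profile is feasible exactly when $r_1+r_2\ge q(x)$.

The symmetric part of the Jacobian of $\mathbb F$ is diagonal and positive, which proves (i).

The constraint of $\mathcal G_2$ is strict at $r_1=\bar r$, so Slater's condition holds. If its equilibrium has $r_1=\bar r$, then $\lambda=0$. Otherwise, stationarity in $r_1$ gives $\lambda\le1+r_1/\bar r\le2$. This proves (ii).

Now consider an $\varepsilon$-SGNE with $\varepsilon\le\zeta^2\Delta/4$. Player 2 can replace $y$ by $x$, and player 1 can replace $x$ by $-x$. Therefore
$$\Delta(x-y)^2/2\le\varepsilon,\qquad2\Delta xy\le\varepsilon.$$
It follows that $x^2+y^2\le3\varepsilon/\Delta\le\zeta^2$. By (6), $r_1-\Delta\ge q(1)-r_2\ge0$.

Player 1 can thus move to $(x',r_1-\Delta)$, where $x'\in\{-1,1\}$ and $x'y\le0$. Since $xy\ge-(x-y)^2/4$, this saves at least
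$$\Delta-\frac\Delta2+\Delta xy\ge\frac\Delta2-\frac\varepsilon2>\varepsilon,$$
a contradiction. ∎

The quantile $q$ is Lipschitz in $x$. Hence (6) holds for some $\Delta,\zeta$ whenever $q(0)>q(1)$.

### B. Optimality of the under-approximation

**Theorem 2.** Let $0<\rho<\kappa$. There are $L_0,c,\bar\gamma>0$, depending only on $\rho$ and $\kappa$, with the following property. For every $\gamma\in(0,\bar\gamma)$, there is a feasible two-player game with $T=d=m=1$ that satisfies Assumptions 1–3 with $C=2$ and $L=L_0$, has properties (i)–(ii) of Lemma 3, and has no $\varepsilon$-SGNE for
$$\varepsilon\le c\,h^{-1}(\gamma).$$
In the same game, Proposition 1 provides an $\varepsilon$-SGNE with $\varepsilon=4h^{-1}(\gamma)$.

*Proof.* We add a barrier to each tail of a Gaussian potential. Fix $\rho<\rho_1<\rho_2<\kappa$, and let
$$P(z)=\frac{\rho_2}2-\frac\kappa2(z-1)^2,\qquad \beta_0(z)=\Big(P(z)-\frac{\rho_1}2z^2\Big)_+.$$
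The function $\beta_0$ has compact support in $(0,2)$, and $\beta_0(z)+(\kappa+\rho_1)z^2/2$ is convex. On $[1,\infty)$, the function
$$\rho_1z^2/2+\beta_0(z)=\max\{P(z),\rho_1z^2/2\}$$
has a unique minimizer $1+b$, where $0<b<1$.

Mollifying at a small fixed scale gives $\beta\in C_c^\infty(0,2)$ with $\beta\ge0$ and $\rho_1+\beta''\ge-\kappa$. By uniform approximation, we can also ensure that all minimizers of $v(z)=\rho_1z^2/2+\beta(z)$ on $[1,\infty)$ lie in
$$\mathcal J=(1+7b/8,\ 1+9b/8).$$
Let $\mu_R$ have density proportional to $\exp(-R^2v(|w|/R))$. It satisfies Assumption 3 with $L_0=\max\{\kappa,\rho_1+\max\beta''\}$ for every $R>0$.

*Concentration.* Let $\mu_\infty=\mathcal N(0,1/\rho_1)$. Since $\beta$ is nonnegative and vanishes near zero, dominated convergence gives numbers $\eta_R\to0$ such that
$$\mu_R\le(1+\eta_R)\mu_\infty,\qquad\int|w|\,d|\mu_R-\mu_\infty|\le\eta_R.$$
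The two means of a 1-Lipschitz function differ by at most $\eta_R$. Gaussian concentration then yields
$$\mu_R\{|\phi-\mathbb E_{\mu_R}\phi|>\theta\}\le2(1+\eta_R)e^{-\rho_1(\theta-\eta_R)_+^2/2}.$$
For large $R$, this is at most $2e^{-\rho\theta^2/2}$ for all $\theta\ge\sqrt{2\log2/\rho}$. For smaller $\theta$ we have $h(\theta)=1$. Thus Assumption 2 holds with $C=2$.

*The tolerance.* Put $m_R=\mu_R([R,\infty))$ and $\gamma=3m_R/2$. This is a positive continuous function of $R$ that tends to zero, so it attains every sufficiently small value. Moreover, $m_R\ge\mu_\infty([2R,\infty))$, which gives $h^{-1}(\gamma)=O(R)$.

Given $w\ge R$, the variable $w/R$ has density proportional to $e^{-R^2v}$ on $[1,\infty)$. Laplace's principle gives
$$\mu_R(R\mathcal J)=(1-o(1))m_R.\tag{7}$$
The tolerance therefore allows one of the intervals $\pm R\mathcal J$ to be unsafe, but not both.

*The quantile gap.* Take $s_1=(9bR/16)x+w$ and $\hat\xi(s)=\sqrt{1+s_1^2}$. The quantile $q$ is even.

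At $x=-1$, the event $|s_1|\le(1+9b/16)R$ is the event $-R\le w\le(1+9b/8)R$. By (7), it fails with probability $(1+o(1))m_R<\gamma$. Hence
$$q(1)\le1+(1+9b/16)R.$$
If $|x|\le2/9$, then $|s_1|\le(1+3b/4)R$ implies $|w|\le(1+7b/8)R$. It therefore fails with probability at least $(2-o(1))m_R>\gamma$. Hence $q(x)\ge(1+3b/4)R$.

For large $R$, condition (6) holds with $\zeta=2/9$ and $\Delta=bR/8$. Lemma 3 excludes every $\varepsilon\le bR/648$. Since $h^{-1}(\gamma)=O(R)$, the theorem follows. ∎

**Remark 2.** Theorem 1 also fails if Assumption 3 is weakened to convexity of an extended-valued $V+\kappa|\cdot|^2/2$. Take a density proportional to $e^{\kappa w^2/2}$ on $[-b,b]$. For any $\rho$, it satisfies Assumption 2 when $b$ is small. Among subintervals of a given length less than $2b$, the centered one has strictly less mass than one adjacent to an endpoint. With $\hat\xi(s)=\sqrt{1+s_1^2}$ and a suitable input gain, this gives $q(0)>q(1)$ at any prescribed tolerance, and Lemma 3 applies.

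## V. Example with Independent Disturbances

The distribution in Theorem 2 depends on the tolerance. We now fix a standard distribution and let the horizon grow. Let $w_0,\dots,w_{T-1}$ be independent scalars with law
$$\pi_a=\tfrac12\mathcal N(-a,1)+\tfrac12\mathcal N(a,1).$$
Define $\Gamma_T(a)$ as the supremum of the levels $\bar\gamma\le1$ such that every feasible game with this disturbance, satisfying Assumption 1 and $\max_j\gamma^j<\bar\gamma$, has an SGNE.

For $0\le a\le1$, the law is log-concave and $\Gamma_T(a)=1$ by [3]. For $a>1$, it is bimodal.

**Theorem 3.** For each $a>1$, Assumptions 2–3 hold with constants independent of $T$. Moreover:

(i) If $1<a<\sqrt5/2$, then $\inf_T\Gamma_T(a)>0$.

(ii) If $a\ge12$ and $T\ge53$, then
$$\tfrac12\Phi\big(-(a+1)\sqrt T\big)\le\Gamma_T(a)\le3\exp\Big(-\frac{T-1}{8(1+a^2)}\Big).\tag{8}$$
At every tolerance in $(0,1)$ above the right side of (8), some game with properties (i)–(ii) of Lemma 3 has no SGNE.

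*Proof.* The density of $\pi_a$ is $f_a(z)=\varphi(z)e^{-a^2/2}\cosh(az)$. Thus $1-a^2\le(-\log f_a)''\le1$, and we can take $\kappa=a^2-1$ and $L=\max\{1,\kappa\}$.

Let $F_a$ be its distribution function and $S=\Phi^{-1}\circ F_a$, so that $S'=f_a/\varphi(S)$. For $z\ge a$, we have $S(z)\ge z-a\ge0$, and hence $S'(z)\ge1/2$. On $[0,\infty)$, the function $(\log f_a)'$ is concave and vanishes at zero, so $f_a$ is unimodal there. For $0\le z\le a$, it follows that
$$S'(z)\ge\frac{\min\{f_a(0),f_a(a)\}}{\varphi(0)}\ge\min\{e^{-a^2/2},1/2\}.$$
By symmetry, $w$ is the image of a standard Gaussian vector under a $\max\{2,e^{a^2/2}\}$-Lipschitz map. Assumption 2 therefore holds with $C=2$ and $\rho=\min\{1/4,e^{-a^2}\}$. If $a^2<5/4$, then $\rho=1/4>\kappa$, and Theorem 1 proves (i).

*Left inequality in (8).* We use a radial argument in the spirit of [6]. Put $R=(a+1)\sqrt T$. Every half-space $\{\langle\theta,w\rangle\ge R\}$ with $|\theta|=1$ has probability at least $\Phi(-R)/2$. By separation, a closed convex safe set with smaller risk contains the centered ball of radius $R$.

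Outside that ball, $\langle\nabla V(w),w\rangle\ge|w|^2-a\sqrt T|w|\ge T$. Hence
$$\Psi_\theta(r)=\int_0^rz^{T-1}e^{-V(z\theta)}dz$$
is bounded, nondecreasing, and concave for $r\ge R$.

Along a segment between two such feasible profiles, the radial extent of the safe set is at least the linear interpolation of its endpoint values. Applying $\Psi_\theta$ and integrating over $\theta$ shows that the whole segment is feasible. Existence follows as in Theorem 1(ii).

*Right inequality in (8).* Put $n=T-1$. Write the first $n$ disturbances as $z=a\sigma+G$, where $\sigma$ is uniform on $\{-1,1\}^n$ and $G$ is an independent standard Gaussian vector. Define
$$\bar z=\frac1n\sum_iz_i,\qquad \operatorname{sd}(z)=\frac{|z-\bar z\mathbf 1|}{\sqrt n},\qquad K=\{z:\operatorname{sd}(z)+|\bar z|\le a+2\}.$$
The set $K$ is convex and symmetric. Let
$$p(x)=\mathbb P\{z\in K,\ |\bar z-ax/3|\le2a/3\}.$$
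Then
$$p(1)-p(0)=\mathbb P\{z\in K,\ 2a/3<\bar z\le a\}-\mathbb P\{z\in K,\ -2a/3\le\bar z<-a/3\}.\tag{9}$$

The first event occurs if $\sigma=\mathbf 1$, $-a/3<\bar G\le0$, and $|G|\le2\sqrt n$. Its probability is at least
$$2^{-n}\big(\tfrac12-e^{-8n}-e^{-n/2}\big)\ge2^{-n}/4.$$
On the second event,
$$\frac{|z|}{\sqrt n}=\sqrt{\bar z^2+\operatorname{sd}(z)^2}\le\sqrt{(a/3)^2+(2a/3+2)^2}\le a-1.2.$$
The last inequality holds at $a=12$, and the square root has derivative less than one in $a$.

On the other hand, $|z|/\sqrt n\ge\langle z,\sigma\rangle/n$, and the latter variable has law $\mathcal N(a,1/n)$. The second probability in (9) is thus at most $e^{-0.72n}$. This is less than $2^{-n}/4$ for $n\ge52$, so $p(1)>p(0)$.

The event defining $p(1)$ contains $\{|G|\le3\sqrt n/2,\ |\bar z|\le1/2\}$. Gaussian concentration and the bound $\mathbb Ee^{tz_i}\le e^{(1+a^2)t^2/2}$ give
$$1-p(1)\le3e^{-n/(8(1+a^2))}.$$

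For any larger $\gamma<1$, choose $c$ with $\mathbb P\{|w_{T-1}|\le c\}=(1-\gamma)/p(1)$. Set
$$\mathcal K=\{(x,w):z\in K,\ |\bar z-ax/3|\le2a/3,\ |w_{T-1}|\le c\}.$$
This set is closed, convex, and symmetric. Its section at $x=1$ has probability $1-\gamma$, and its section at $x=0$ has smaller probability.

Use the dynamics $s_1=(x,w_0)$ and $s_{t+1}=(0,w_t)$ for $t\ge1$, and take
$$\hat\xi(s)=\sqrt{1+\operatorname{dist}((x,w),\mathcal K)^2}.$$
This function is convex, differentiable, and 1-Lipschitz. Its quantile is even and satisfies $q(1)=1<q(0)$. Lemma 3 completes the proof. ∎

## VI. Conclusion

For jointly convex constraints and smooth log-densities with bounded Hessian, the possible improvement of the guarantee in [1] depends on how concentration compares with negative curvature. When $\rho>\kappa$, feasible games have exact equilibria at all tolerances below a dimension-free level. When $\rho<\kappa$ and $L$ is large enough, the worst-case error has the same order as that of the under-approximation. The boundary case $\rho=\kappa$, smaller values of $L$, and mixtures with $\sqrt5/2\le a<12$ are not settled here. Sample-based computation of the exact equilibria is also left open.

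## Appendix

### Proof of Lemma 2

Replacing $w$ by $\sqrt L\,w$ replaces $\alpha$ by $\alpha/L$ and gives $-I\preceq\nabla^2V\preceq I$. We use this normalization, decrease $\alpha$ if necessary so that $\alpha\le1$, and write $\nu=\nu_\psi$ and $Z=Z_\psi\ge1/2$. All constants in $O(\cdot)$ below are absolute.

Suppose that $Q(f)<0$, and normalize $\mathbb E_\nu|\nabla f|^2=1$. Then
$$H:=\mathbb E_\nu\|\nabla^2f\|_F^2\le1.$$

**(1) Gaussian smoothing.** Fix $\delta\in(0,1/5]$ and put $\tau=\delta/(1-\delta)\le2\delta$. Let $X\sim\nu$ and $Y=X+\sqrt\delta\,G$, with $G$ an independent standard Gaussian vector. Let $\nu_y$ be the law of $X$ given $Y=y$, and define $\mu_y$ in the same way starting from $\mu$.

The potentials of $\nu_y$ and $\mu_y$ have Hessians at least $\tau^{-1}I$. By the Brascamp–Lieb inequality [13], both measures satisfy
$$\operatorname{Var}g\le\tau\,\mathbb E|\nabla g|^2.\tag{10}$$
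In particular, $\Sigma(y):=\operatorname{Cov}(\nu_y)\preceq\tau I$. Let $e^{-U}$ be the density of $Y$. Differentiation gives
$$\nabla^2U=\delta^{-1}I-\delta^{-2}\Sigma,\qquad \nabla_y\mathbb E_{\nu_y}g=\delta^{-1}\operatorname{Cov}_{\nu_y}(g,X).\tag{11}$$
We also have $|\operatorname{Cov}_{\nu_y}(g,X)|^2\le\tau\operatorname{Var}_{\nu_y}g$.

Define
$$F(y)=\mathbb E_{\nu_y}f,\qquad v(y)=\mathbb E_{\nu_y}\nabla f,\qquad D(y)=\mathbb E_{\nu_y}\nabla^2V.$$
Applying (10)–(11) to each $\partial_if$ and summing yields
$$\mathbb E|\nabla f(X)-v(Y)|^2\le\tau,\qquad1-\tau\le\mathbb E|v(Y)|^2\le1,\tag{12}$$
$$\mathbb E\|\nabla v(Y)\|_F^2\le(\tau/\delta)^2H\le H+O(\delta).\tag{13}$$
Furthermore, $\nabla F=\delta^{-1}\Sigma v+e$, where
$$e(y)=\delta^{-1}\operatorname{Cov}_{\nu_y}\big(f(X)-\langle v(y),X\rangle,X\big).$$
By (10) and (12),
$$\mathbb E|e(Y)|^2\le\tau^3/\delta^2=O(\delta).\tag{14}$$

**(2) Typical conditional covariances.** Let $z(y)=\mathbb E_{\mu_y}e^{-\psi}$ and $\mathcal B=\{y:1-z(y)>\delta^4\}$. Fix $y\notin\mathcal B$. Since $d\nu_y/d\mu_y=e^{-\psi}/z(y)$ and $e^{-\psi}\le1$,
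$$\mathbb E_{\mu_y}\Big(\frac{d\nu_y}{d\mu_y}-1\Big)^2\le\frac1{z(y)}-1\le2\delta^4.$$
The Cauchy–Schwarz inequality therefore gives
$$|\mathbb E_{\nu_y}g-\mathbb E_{\mu_y}g|\le\sqrt2\,\delta^2\sqrt{\operatorname{Var}_{\mu_y}g}.\tag{15}$$

For a unit vector $\theta$, let $\ell(x)=\langle\theta,x-\mathbb E_{\mu_y}X\rangle$. By (10), $\operatorname{Var}_{\mu_y}\ell\le\tau$ and $\operatorname{Var}_{\mu_y}(\ell^2)\le4\tau^2$. Applying (15) to $\ell$ and $\ell^2$ gives
$$\Sigma(y)\succeq\operatorname{Cov}(\mu_y)-7\delta^3I.$$

Put $\bar D=\mathbb E_{\mu_y}\nabla^2V$. The Cramér–Rao inequality bounds a covariance below by the inverse of the mean Hessian of the potential. Thus
$$\operatorname{Cov}(\mu_y)\succeq(\delta^{-1}I+\bar D)^{-1}\succeq\delta I-\delta^2\bar D.$$
Applying (15) to $\langle\nabla^2V\theta,\theta\rangle$ gives $\bar D\preceq D+\sqrt2\delta^2I$. Together these bounds show that $\Sigma\succeq\delta I-\delta^2D-8\delta^3I$. By (11),
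$$\nabla^2U\preceq D+8\delta I,\qquad\delta^{-1}\Sigma\succeq(1-5\delta)I\qquad\text{outside }\mathcal B.\tag{16}$$
On $\mathcal B$, we still have $\Sigma\succeq0$ and $\nabla^2U\preceq D+(1+\delta^{-1})I$.

**(3) The exceptional set.** The law of $Y$ has density $z/Z\le2$ with respect to $\mu*\mathcal N(0,\delta I)$. Under the latter measure, $1-z$ has mean $1-Z$. Markov's inequality gives
$$\mathbb P\{Y\in\mathcal B\}\le2(1-Z)/\delta^4.$$
Put $M=3/(\alpha\delta^2)$, and assume that
$$1-Z\le\tfrac12\delta^4e^{-M}.\tag{17}$$
The variational inequality for entropy, followed by (3) with $g=|\nabla f|$, gives
$$M\,\mathbb E\big[|\nabla f(X)|^2\mathbf 1_{\mathcal B}(Y)\big]
\le\operatorname{Ent}_\nu(|\nabla f|^2)+\log\mathbb Ee^{M\mathbf 1_{\mathcal B}(Y)}
\le\frac2\alpha+\log2.$$
By conditional Jensen's inequality,
$$\mathbb E\big[|v(Y)|^2\mathbf 1_{\mathcal B}(Y)\big]\le\delta^2.\tag{18}$$

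**(4) Bochner's identity after smoothing.** Equations (12), (14), (16), and (18) imply
$$\mathbb E\langle v,\nabla F\rangle\ge(1-5\delta)(1-\tau-\delta^2)-O(\sqrt\delta)=1-O(\sqrt\delta).\tag{19}$$
Also, $\mathbb E\langle Dv,v\rangle=\mathbb E\langle\nabla^2V(X)v(Y),v(Y)\rangle$. By (12), this differs from $\mathbb E_\nu\langle\nabla^2V\nabla f,\nabla f\rangle$ by at most $2\sqrt\tau$. Using (13), (18), and the bounds on $\nabla^2U$, we obtain
$$\mathbb E\big[\|\nabla v\|_F^2+\langle\nabla^2U\,v,v\rangle\big]\le Q(f)+O(\sqrt\delta).\tag{20}$$

The functions $F$, $v$, their first derivatives, and $\nabla^2U$ are bounded, and $Y$ has a finite second moment. A cutoff argument therefore justifies integration by parts and (5) for $v$ under the law of $Y$.

Set $J=\operatorname{div}v-\langle\nabla U,v\rangle$. Since $\operatorname{Var}F(Y)\le\operatorname{Var}_\nu f\le1/\alpha$,
$$\big(\mathbb E\langle v,\nabla F\rangle\big)^2=\big(\mathbb E[(F-\mathbb EF)J]\big)^2\le\alpha^{-1}\mathbb EJ^2.$$
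By (5) and $\operatorname{tr}((\nabla v)^2)\le\|\nabla v\|_F^2$, the quantity $\mathbb EJ^2$ is at most the left side of (20). Combining this with (19) gives
$$Q(f)\ge\alpha-c_1\sqrt\delta$$
for an absolute constant $c_1\ge2$.

Choose $\delta=\alpha^2/(4c_1^2)$. Then $Q(f)\ge\alpha/2$, which contradicts $Q(f)<0$. For this $\delta$, condition (17) follows from $1-Z\le\exp(-c_0\alpha^{-5})$ with an absolute $c_0$. Undoing the normalization proves the lemma. ∎
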